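\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prp}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[teo]{Definition}
\newtheorem{rmk}[teo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathcal T}
\newcommand{\cO}{\overline{\Omega}}
\newcommand{\oH}{\overline{H}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[A tree structure algorithm with a fixed set of controls]{A nearly first order tree structure algorithm with a fixed set of controls for control-affine problems with state constraints}
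\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that dynamic programming on a tree can converge without refining the set of controls, provided the costs of the branches oscillate suitably in time. We treat finite horizon problems with Lipschitz control-affine dynamics and state constraints, possibly non convex, which satisfy an inward pointing condition. For convex separable costs on a cube of controls, the error is $O(h+h\,\Delta u\log(1/h))$, where $h$ and $\Delta u$ are the steps in time and in the control. Thus the vertices of the cube suffice for an error $O(h\log(1/h))$. The logarithm is sharp among schemes whose controls and control costs do not depend on the state, the drift or the constraint. For smooth uniformly convex costs on $\R^m$, with arbitrary Lipschitz dependence on state and time, one finite set of controls gives an error $O(h^{1-\epsilon})$ for every $\epsilon>0$. For the dynamics $\dot y=u$ in a bounded Lipschitz domain of $\R^d$ the tree recombines on a lattice. It reaches accuracy $\varepsilon$ with $\varepsilon^{-d-1-o(1)}$ branches and no interpolation, and this exponent is optimal for costs that are Lipschitz in state and time.
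\end{abstract}

\maketitle

\section{Introduction}

Consider the control-affine system
\begin{equation}\label{dyn}
\begin{cases}
\dot y(s)=f(y(s),s,u(s)):=a(y(s),s)+B(y(s),s)\,u(s),\qquad s\in[0,T],\\
y(0)=x\in\R^d,
\end{cases}
\end{equation}
with controls $u\in L^2(0,T;U)$, where $U\subset\R^m$ is convex, and the cost functional
\[
J(x,u)=\int_0^T\ell(y(s),s,u(s))\,ds+g(y(T)).
\]
Given an open set $\Omega\subset\R^d$, the object to be computed is the \emph{value function}
\[
v(x)=\inf\{J(x,u):\ y(s)\in\cO\ \text{ for all } s\in[0,T]\}.
\]

The viscosity theory of this problem goes back to Soner \cite{S86}, see also \cite{IK96}, and its approximation on a grid was studied by Camilli and Falcone \cite{CF96}. The Tree Structure Algorithm (TSA) of Alla, Falcone and Saluzzi \cite{AFS19} uses no grid. It applies the Euler scheme with step $h$ and finitely many controls, merges nearby nodes, and runs the dynamic programming recursion on the resulting tree. Without constraints and for semiconcave data, the method is of first order in $h$ if the merging tolerance is $h^2$ \cite{SAF}. In \cite{AFS20} the same authors include state constraints by cutting the branches that leave $\cO$. They also give a convergence result for a time discretization with convex $\Omega$ and the full set $U$.

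The number of controls governs the cost of the TSA, and in practice it is kept very small. In Test 2 of \cite{AFS20} the tree is built with nine lattice controls, so that it collapses to a grid, and a richer set is used only to reconstruct the trajectory. There is a price for this. With a fixed finite set of controls the scheme approximates a different problem, and the error does not vanish with $h$. Even for a scalar control with cost $u^2/2$, first order accuracy needs about $h^{-1/2}$ controls (Remark \ref{truecost}). Rounding techniques \cite{SBD} do not help, since they only recover the convexification of the finite set of velocities and costs. The recent estimates for semi-Lagrangian schemes in \cite{AM26,FN26} concern a different regime, with interpolation and minimization over the whole of $U$.

We prove that the price need not be paid. We keep a fixed finite set $E$ of controls, and at step $n$ we charge a modified cost $\ell_n$ in place of $\ell$. No single step is consistent with the Hamilton--Jacobi--Bellman equation, but the discrete Hamiltonians average to the right one very quickly. For Lipschitz dynamics \eqref{dyn}, and under an inward pointing condition which allows corners and non convex obstacles, we obtain the following results.
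\begin{itemize}
\item Let $U$ be a cube and let $\ell$ be convex and separable in $u$. A grid of controls of step $\Delta u$ and explicit costs $\ell_n$ give an error $O(h+h\,\Delta u\log(1/h))$ (Theorem \ref{main}(a)). In particular $2^m$ controls give $O(h\log(1/h))$.
\item Let $U=\R^m$ and let $\ell$ be smooth and uniformly convex in $u$, but only Lipschitz in $(y,s)$. One finite set $E$ gives an error $O(h^{1-\epsilon})$ for every $\epsilon>0$ (Theorem \ref{main}(b)).
\item For a scalar control, any scheme with $M\le h^{-1/10}$ controls per step has a worst case error of at least $c\,h\log(1/h)/M$, if its controls and control costs are independent of the state, the drift and the constraint (Theorem \ref{lower}). In this class, a number of controls of order $\log(1/h)$ is thus necessary and sufficient for first order.
\item For $\dot y=u$ in a bounded Lipschitz domain, the tree lies on a lattice of mesh comparable to $h$. Its size has the optimal exponent $d+1$ in terms of the accuracy (Theorem \ref{size}).
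\end{itemize}
In the last case the scheme is monotone and has a fixed stencil. The classical estimate for consistent schemes of this kind with Lipschitz data is $O(h^{1/2})$ \cite{CL84}.

The closest earlier work known to us comes from metric geometry. Burago and Ivanov \cite{BI} approximate the Euclidean plane, up to an additive constant, by a lattice graph whose weights change from row to row. They average piecewise linear Legendre transforms along an equidistributed sequence. We take this idea from them, and the formula of Section \ref{sec:sep} extends their one-dimensional representation. They suggest averaging translates of piecewise linear functions in several variables, and leave this open; see \cite{Cai} for related problems. Equidistributed sequences in time also appear in Glimm's scheme \cite{Col}.

Two further ingredients are needed here. The first is a duality argument that matches \emph{every} branch of the tree with a nearby trajectory of almost no greater cost, and conversely. This is what handles nonlinear dynamics and state constraints. The second is an exact representation of smooth state-dependent Hamiltonians, in any number of variables, as averages of piecewise linear ones with finitely many slopes.

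The paper is arranged as follows. Section 2 contains the assumptions, two facts on the continuous problem and the algorithm. Section 3 proves a convergence result for general modified costs, and Section 4 constructs such costs. The error estimates are in Section 5. Section 6 shows, on explicit test problems, in which sense they are sharp.

\section{The finite horizon problem with state constraints}

We write $z=(y,s)\in Z:=\R^d\times[0,T]$. A discount factor can be absorbed into $\ell$ and $g$. We always assume:

\smallskip
\noindent\emph{A1.} $a$ and $B$ are bounded and Lipschitz on $Z$, and $g$ is Lipschitz.

\smallskip
\noindent The running cost always belongs to one of two classes.

\smallskip
\noindent\emph{S (separable costs).} $U=[-1,1]^m$ and
\[
\ell(z,u)=\ell^\circ(z)+\sum_{i=1}^m\int_{-1}^{u_i}\psi_i(z,r)\,dr .
\]
Here $\ell^\circ$ is bounded and Lipschitz, and $\psi_i(z,\cdot)$ is nondecreasing. The map $z\mapsto\psi_i(z,\cdot)$ is bounded and Lipschitz for the norm $\sup|\cdot|+\Var(\cdot)$, where $\Var$ is the total variation on $[-1,1]$.

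\smallskip
\noindent\emph{R (regular costs).} $U=\R^m$, $\ell(z,\cdot)\in C^\infty$, and for some $\Lambda\ge1$
\[
\Lambda^{-1}I\le D_u^2\ell\le\Lambda I,\qquad |\ell(z,u)-\ell(z',u)|\le\Lambda(1+|u|^2)|z-z'|.
\]
Moreover, $\ell$ and each of its $u$-derivatives are bounded and Lipschitz in $z$, uniformly for $u$ in bounded sets.

\smallskip
For instance, class S contains $\ell^\circ+\sum_i(\alpha_iu_i^2+\beta_i|u_i|)$ for bounded Lipschitz $\alpha_i(z),\beta_i(z)\ge0$.

Let $\rho(y)=\dist(y,\R^d\setminus\Omega)-\dist(y,\Omega)$ be the signed distance. The following inward pointing condition is used only where it is stated.

\smallskip
\noindent\emph{A2.} There is $\gamma\in(0,1]$ such that, whenever $|\rho(\bar y)|\le\gamma$ and $s\in[0,T]$, some $\bar u\in U$ with $|\bar u|\le1/\gamma$ satisfies
\[
\rho\big(y+\tau f(\bar y,s,\bar u)\big)\ge\rho(y)+\gamma\tau\qquad\text{for }|y-\bar y|\le\gamma,\ 0\le\tau\le\gamma .
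\]

If $\Omega$ is bounded and smooth, this is Soner's condition. If $\Omega$ is bounded and convex, then $\rho$ is concave. By compactness, A2 then follows from the condition of \cite{AFS20} that at each boundary point some velocity lies in the interior of the tangent cone. For $\dot y=u$, A2 holds in every bounded Lipschitz domain, by the uniform cone property.

For a closed set $K$ and $S\in(0,\infty]$ we put
\[
v(x;K,S)=\inf\{J(x,u):\ |u|\le S,\ y(s)\in K\text{ for all }s\},\qquad \inf\emptyset=+\infty .
\]
The letter $C$ denotes constants which depend on $T$, $m$, the bounds in the assumptions and the parameters fixed in each statement. They do not depend on $h$ or $x$, nor, until Theorem \ref{size}, on $d$.

The next estimate is of a standard type, and its proof is the usual time delay argument (see \cite{S86,BFV}). We include it because we need a prescribed distance from the boundary, and unbounded controls.

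\begin{prp}\label{nft}
Assume A2 and let $M>0$. There are $C,\eta_0>0$ with the following property. Let $0\le\lambda,\eta\le\eta_0$, $\rho(x)\ge\lambda$ and $\|u\|_{L^2}\le M$, and suppose that $\rho(y)\ge\lambda-\eta$ on $[0,T]$. Then there is a control $\tilde u$ such that
\[
\rho(\tilde y)\ge\lambda\text{ on }[0,T],\qquad J(x,\tilde u)\le J(x,u)+C\eta,\qquad\|\tilde u\|_\infty\le\max\{\|u\|_\infty,1/\gamma\}.
\]
\end{prp}

\begin{proof}
All controls below consist of shifted pieces of $u$ and of values bounded by $1/\gamma$. So they are uniformly bounded in $L^2$, and their trajectories are uniformly $\frac12$-H\"older. Take $\eta_0\le\gamma/2$, and fix $\tau_0$ so small that the trajectories move by at most $\gamma/2$ in time $\tau_0$.

Suppose that $\rho(y)\ge\lambda$ on $[0,t]$. We extend this bound up to time $t+\tau_0$, at the price of adding $C\eta$ to the cost and replacing $\eta$ by $C\eta$. If $\eta_0$ is small, $\lceil T/\tau_0\rceil$ such steps prove the claim.

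Let $\bar y=y(t)$. If $\rho(\bar y)>\gamma$ there is nothing to do. Otherwise take $\bar u$ from A2, and set $\xi=f(\bar y,t,\bar u)$ and $\tau=2\eta/\gamma$. Let $\tilde u$ equal $u$ before $t$, $\bar u$ on $[t,t+\tau]$ and $u(\cdot-\tau)$ afterwards, stopping at time $T$. For $0\le r\le\tau$ we have
\[
\rho(\tilde y(t+r))\ge\rho(\bar y)+\gamma r-Cr^2\ge\lambda .
\]
For $s\ge t$, Gronwall's lemma gives $|\tilde y(s+\tau)-y(s)|\le C\tau$. Hence, for $t\le s\le t+\tau_0$,
\[
|\tilde y(s+\tau)-y(s)-\tau\xi|\le C\tau^2+C\tau\int_t^s(1+|u|)\le\gamma\tau/2,
\]
provided $\tau_0$ and $\eta_0$ are small. By A2, $\rho(\tilde y(s+\tau))\ge\rho(y(s))+\gamma\tau/2\ge\lambda$. At later times $\rho(\tilde y)\ge\lambda-C\eta$.

The inserted arc costs at most $C\tau$, and the cost of the delayed arc changes by at most $C\tau$. Dropping the last arc of $y$, which lasts at most $\tau$, raises the total cost by at most $C\tau$, because $\ell\ge\Lip(g)|f|-C$.
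\end{proof}

\begin{cor}\label{bounded}
Assume A2. There is $S<\infty$ such that $v(x)=v(x;\cO,S)<\infty$ for all $x\in\cO$.
\end{cor}

\begin{proof}
On successive short intervals apply the control $\bar u$ of A2 if $\rho\le\gamma$ at the beginning of the interval, and $0$ otherwise. This keeps the state in $\cO$, so $v(x)\le g(x)+C$. In class S we take $S=\sqrt m$.

In class R, coercivity shows that we may restrict the infimum to $\|u\|_{L^2}\le M$, for a fixed $M$. Let $u$ be such an admissible control and let $S\ge1/\gamma$. Put $A=\{|u|>S\}$ and $\mu=\int_A|u|\le M^2/S$. Replacing $u$ by $0$ on $A$ moves the trajectory by at most $C\mu$. It increases the cost by at most
\[
C\mu-\frac1{2\Lambda}\int_A|u|^2\le\Big(C-\frac S{2\Lambda}\Big)\mu .
\]
If $S$ is large, Proposition \ref{nft} with $\lambda=0$ restores the constraint at a cost $C\mu$, with $C$ independent of $S$. For $S$ large the new control is therefore no worse than $u$.
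\end{proof}

\subsection{The tree structure with modified costs}

Let $h=T/N\le1/2$ with $N\ge2$, and let $t_n=nh$. The data of the algorithm are a closed set $K\ni x$, a finite set $E\subset\R^m$, and costs $\ell_n:Z\times E\to\R$ for $0\le n<N$.

We start from $\T^0=\{x\}$. For $\zeta\in\T^n$ and $e\in E$ we form the point $\zeta+hf(\zeta,t_n,e)$. If it is not in $K$, the branch is cut. Otherwise the branch ends at a node $\zeta^e\in\T^{n+1}\subset K$, which is either this point or another node within distance $h^2$ of it. Any merging rule of this kind is allowed, including no merging. We then compute
\begin{equation}\label{tsa}
V^N(\zeta)=g(\zeta),\qquad V^n(\zeta)=\min_{e}\big\{h\,\ell_n(\zeta,t_n,e)+V^{n+1}(\zeta^e)\big\},
\end{equation}
where $e$ runs over the uncut branches and $\min\emptyset=+\infty$. We set $V_h(x)=V^0(x)$. For $\ell_n=\ell$ this is the algorithm of \cite{AFS20}.

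\section{A convergence result}

For $p\in\R^m$ define
\[
H(z,p)=\sup_{u\in U}\{p\cdot u-\ell(z,u)\},\qquad H_n(z,p)=\max_{e\in E}\{p\cdot e-\ell_n(z,e)\}.
\]
Let $H^S$ be defined as $H$, with the further restriction $|u|\le S$. A star denotes the Legendre transform in $p$. The following notion takes the place of consistency.

\begin{dfn}\label{def}
Let $S>0$ and $D\ge1$. The costs $\ell_n$ are \emph{$D$-balanced at level $S$} if there are functions $\oH,G_0,\dots,G_N$ on $Z\times\R^m$ such that
\begin{enumerate}
\item[(i)] $\oH$ is convex in $p$ and $H^S\le\oH\le H$;
\item[(ii)] $|G_n|\le D$, and $G_n$ is $D$-Lipschitz in $z$ and in $p$;
\item[(iii)] $|H_n-\oH-(G_{n+1}-G_n)|\le Dh$ for $0\le n<N$.
\end{enumerate}
We also require that $|e|$, $|\ell_n(\cdot,e)|$ and $\Lip\ell_n(\cdot,e)$ be at most $C_0$ for all $e\in E$, where $C_0$ is independent of $h$.
\end{dfn}

The key point is that a Lipschitz bound in $p$ on the accumulated defect can be exchanged for a uniform displacement of the path. The minimization in the next proof is a taut string problem \cite{DK}. The argument is close in spirit to the stability of Hamilton--Jacobi equations with respect to a driving signal \cite{Sou}.

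\begin{lem}\label{dual}
Let $\mathcal A_n,\mathcal B_n:\R^m\to\R$ be convex, for $0\le n<N$. Suppose that
\[
\mathcal A_n\le\mathcal B_n+\mathcal G_{n+1}-\mathcal G_n+\eta,
\]
where $|\mathcal G_n|\le D$ and $\Lip\mathcal G_n\le D$. Then for all $a_0,\dots,a_{N-1}\in\R^m$ there are $b_0,\dots,b_{N-1}\in\R^m$ with
\[
\max_{n\le N}\Big|\sum_{j<n}(b_j-a_j)\Big|\le D,\qquad\sum_n\mathcal B_n^*(b_n)\le\sum_n\mathcal A_n^*(a_n)+2D+N\eta .
\]
\end{lem}

\begin{proof}
We look for $b_n=a_n+\xi_{n+1}-\xi_n$, with $\xi$ in the compact convex set defined by $\xi_0=\xi_N=0$ and $|\xi_n|\le D$. The function $\sum_n[p_n\cdot b_n-\mathcal B_n(p_n)]$ is continuous, affine in $\xi$ and concave in $(p_n)$. The minimax theorem and a summation by parts give
\[
\min_\xi\sum_n\mathcal B_n^*(b_n)=\sup_{(p_n)}\Big\{\sum_n[p_n\cdot a_n-\mathcal B_n(p_n)]-D\sum_{n=1}^{N-1}|p_n-p_{n-1}|\Big\}.
\]
By assumption,
\[
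p_n\cdot a_n-\mathcal B_n(p_n)\le\mathcal A_n^*(a_n)+\mathcal G_{n+1}(p_n)-\mathcal G_n(p_n)+\eta .
\]
The terms containing $\mathcal G$ add up to
\[
\mathcal G_N(p_{N-1})-\mathcal G_0(p_0)+\sum_{n=1}^{N-1}[\mathcal G_n(p_{n-1})-\mathcal G_n(p_n)]\le2D+D\sum_{n=1}^{N-1}|p_n-p_{n-1}|.\qedhere
\]
\end{proof}

\begin{lem}\label{euler}
Let $u$ be a control with trajectory $y$, let $|u|,|e_n|\le C_1$ and let $\delta\ge h$. Suppose that $\zeta_0=x$ and that, up to some index,
\[
|\zeta_{n+1}-\zeta_n-hf(\zeta_n,t_n,e_n)|\le h^2,\qquad\Big|\int_0^{t_n}u-h\sum_{j<n}e_j\Big|\le\delta .
\]
Then, up to that index, $|y(s)-\zeta_n|\le C\delta$ for $|s-t_n|\le h$.
\end{lem}

\begin{proof}
Put $y_j=y(t_j)$ and $w_n=\int_0^{t_n}u-h\sum_{j<n}e_j$. Since $y$ is Lipschitz,
\[
y_n-\zeta_n=\sum_{j<n}B(y_j,t_j)(w_{j+1}-w_j)+h\sum_{j<n}\big[f(y_j,t_j,e_j)-f(\zeta_j,t_j,e_j)\big]+O(h).
\]
The first sum is $O(\delta)$ by summation by parts. The discrete Gronwall lemma concludes the proof.
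\end{proof}

We shall use the following theorem of B\'ar\'any and Grinberg \cite{BG}. \emph{If $X_0,X_1,\dots$ are subsets of the unit ball of a $k$-dimensional normed space and $0\in\conv X_n$ for all $n$, then there are $x_n\in X_n$ all of whose partial sums have norm at most $2k$.}

Let $K^{+r}=\{y:\dist(y,K)\le r\}$, and let $K^{-r}$ be the set of centers of the closed balls of radius $r$ contained in $K$. The next theorem needs no controllability and no regularity of $K$.

\begin{teo}\label{sandwich}
Let the costs $\ell_n$ be $D$-balanced at level $S$, and let $\delta=Dh$. There is $C$, independent of $D$ and $K$, such that for every closed set $K$ and every $x\in K$
\begin{equation}\label{sand}
v(x;K^{+C\delta},C_0)-C\delta\ \le\ V_h(x)\ \le\ v(x;K^{-C\delta},S)+C\delta .
\end{equation}
\end{teo}

\begin{proof}
Let $z_0,\dots,z_N\in Z$ satisfy $|z_{n+1}-z_n|\le Ch$, and put $\mathcal G_n=G_n(z_n,\cdot)$. By (ii) and (iii),
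\begin{equation}\label{frozen}
\big|H_n(z_n,\cdot)-\oH(z_n,\cdot)-(\mathcal G_{n+1}-\mathcal G_n)\big|\le CDh .
\end{equation}
Since $H_n-\oH$ is bounded, both $H_n^*(z,\cdot)$ and $\oH^*(z,\cdot)$ are finite exactly on $\conv E$. By (i), $\oH^*\ge\ell$, where $\ell=+\infty$ outside $U$. Equality holds for $u\in U$ with $|u|\le S$.

\emph{a) From a branch to a trajectory.} Suppose that $V_h(x)<\infty$. Let $(\zeta_n,e_n)$ be an optimal path of the tree, and let $z_n=(\zeta_n,t_n)$. In view of \eqref{frozen}, Lemma \ref{dual} applies with $\mathcal A_n=H_n(z_n,\cdot)$, $\mathcal B_n=\oH(z_n,\cdot)$ and $a_n=e_n$. Since $H_n^*(z_n,e_n)\le\ell_n(z_n,e_n)$, we obtain $b_n\in U\cap\conv E$ with
\begin{equation}\label{string}
\Big|\sum_{j<n}(b_j-e_j)\Big|\le D\quad(n\le N),\qquad h\sum_n\ell(z_n,b_n)\le h\sum_n\ell_n(z_n,e_n)+C\delta .
\end{equation}
Let $u=b_n$ on $[t_n,t_{n+1})$. By Lemma \ref{euler} its trajectory is within $C\delta$ of $\zeta_n$ on this interval, so it stays in $K^{+C\delta}$. As $\ell$ and $g$ are Lipschitz in the state, $J(x,u)\le V_h(x)+C\delta$.

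\emph{b) From a trajectory to a branch.} Let $u$ be a control with $|u|\le S$ and trajectory $y$. Let $z_n=(y(t_n),t_n)$, and let $a_n$ be the mean of $u$ on $[t_n,t_{n+1}]$. By Jensen's inequality,
\[
h\sum_n\oH^*(z_n,a_n)=h\sum_n\ell(z_n,a_n)\le\int_0^T\ell(y,s,u)\,ds+Ch .
\]
Apply Lemma \ref{dual} with the roles of $H_n$ and $\oH$ exchanged and with $-\mathcal G_n$. We get $b_n\in\conv E$ with
\[
\Big|\sum_{j<n}(b_j-a_j)\Big|\le D,\qquad h\sum_nH_n^*(z_n,b_n)\le\int_0^T\ell(y,s,u)\,ds+C\delta .
\]
The point $(b_n,H_n^*(z_n,b_n))\in\R^{m+1}$ is a convex combination of the uniformly bounded points $(e,\ell_n(z_n,e))$, $e\in E$. The B\'ar\'any--Grinberg theorem provides $e_n\in E$ such that the partial sums of $(e_n,\ell_n(z_n,e_n))$ and of $(b_n,H_n^*(z_n,b_n))$ differ by at most $C$.

Follow the controls $e_n$ in the tree. By Lemma \ref{euler}, each new point, before and after merging, is within $C\delta$ of the corresponding $y(t_n)$. If $y$ stays in $K^{-C\delta}$, it follows by induction that the path is never cut. Since $\ell_n$ and $g$ are Lipschitz, its cost is at most $J(x,u)+C\delta$.
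\end{proof}

\subsection{Reconstruction of the control}

The optimal path of the tree chatters, and its cost for the true $\ell$ is in general not close to the optimum. Part a) shows what should be used instead. Minimize $\sum_n\ell(z_n,b_n)$ over $b_n\in U\cap\conv E$, subject to the first condition in \eqref{string}. This is a single convex program. Its solution is an open loop control, with values in the continuous set $U$, whose true cost is at most $V_h(x)+C\delta$. Its trajectory stays in $K^{+C\delta}$. Under A2, with $K=\cO$ and $\delta$ small, Proposition \ref{nft} makes it admissible at a further cost $C\delta$.

\section{Construction of the costs}

\subsection{Separable costs}\label{sec:sep}

Let $\Delta u=2/L$ for an integer $L\ge1$. Let $r_l=-1+l\Delta u$ and $E=\{r_0,\dots,r_L\}^m$. Let $\omega_n=0,\frac12,\frac14,\frac34,\frac18,\dots$ be the van der Corput sequence, obtained by reflecting the binary digits of $n$. We replace the integrals that define $\ell$ by a rectangle rule whose nodes move with $n$:
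\begin{equation}\label{sepcost}
\ell_n(z,e)=\ell^\circ(z)+\Delta u\sum_{i=1}^m\ \sum_{l:\,r_l<e_i}\psi_i(z,r_l+\omega_n\Delta u).
\end{equation}

\begin{prp}\label{sep}
In class S the costs \eqref{sepcost} are $D$-balanced at level $\sqrt m$, with $D=C(1+\Delta u\log N)$. The constants $C$ and $C_0$ do not depend on $\Delta u$.
\end{prp}

\begin{proof}
Put $\phi_i(r)=(p_i-\psi_i(z,r))_+$. Since $\psi_i$ is nondecreasing,
\begin{align*}
H&=-\ell^\circ+\sum_i\Big[-p_i+\int_{-1}^1\phi_i\Big],\\
H_n&=-\ell^\circ+\sum_i\Big[-p_i+\Delta u\sum_{l<L}\phi_i(r_l+\omega_n\Delta u)\Big].
\end{align*}
Take $\oH=H$ and $G_n=\sum_{j<n}(H_j-H)$, so that (i) and (iii) hold.

Let $j$ run over $2^k$ consecutive integers, starting at a multiple of $2^k$. Then the points $r_l+\omega_j\Delta u$ fall one in each of the $2^kL$ equal subintervals of $[-1,1)$. The set $\{0,\dots,n-1\}$ is a disjoint union of at most $1+\log_2N$ such blocks. Hence, for every $\phi$ of bounded variation,
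\begin{equation}\label{koksma}
\Big|\sum_{j<n}\Delta u\sum_{l<L}\phi(r_l+\omega_j\Delta u)-n\int_{-1}^1\phi\Big|\le\Delta u\,(1+\log_2N)\Var\phi .
\end{equation}
As $\Var\phi_i\le\Var\psi_i\le C$, this bounds $|G_n|$.

Now take two points $(z,p)$ and $(z',p')$, and put $q_0=p_i-\psi_i(z,\cdot)$ and $q_1=p_i'-\psi_i(z',\cdot)$. The functions $q_\tau=(1-\tau)q_0+\tau q_1$ are nonincreasing, and
\[
(q_1)_+-(q_0)_+=\int_0^1\mathbf 1_{\{q_\tau>0\}}\,(q_1-q_0)\,d\tau .
\]
The variation of this function is at most $\sup|q_1-q_0|+\Var(q_1-q_0)$, hence at most $C(|p-p'|+|z-z'|)$. So \eqref{koksma} also gives the Lipschitz bound in (ii).
\end{proof}

\subsection{Regular costs}

In several variables a convex function is not, in general, an average of functions with a single kink. We first find a substitute for the formula for $H$ used above. Its form matters: the random parameters must be separated from $z$, except for a discrete label $k$.

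\begin{prp}\label{mix}
Let $\ell$ be in class R and let $S>0$. There exist
\begin{itemize}
\item a number $\tau>0$ and a finite family $(e_i)_{i\in I}$ in $\tau\Z^m$,
\item maps $\beta^k:Z\to\R^I$, $k\in\mathbb N$, uniformly bounded and uniformly Lipschitz,
\item a random pair $(k,\alpha)\in\mathbb N\times\R^I$, with $\alpha$ bounded and $\mathbb P(k>n)=O(n^{-q})$ for every $q$,
\end{itemize}
such that
\begin{equation}\label{mixture}
\oH(z,p):=\mathbb E\max_{i\in I}\{p\cdot e_i-\alpha_i-\beta_i^k(z)\}
\end{equation}
satisfies $H^S\le\oH\le H$ on $Z\times\R^m$.
\end{prp}

\begin{proof}
We have $\Lambda^{-1}I\le D_p^2H\le\Lambda I$. By the implicit function theorem, $H$ and its $p$-derivatives are bounded and Lipschitz in $z$, uniformly for $p$ in bounded sets. Choose $r$ such that $D_u\ell(z,u)$ lies in the interior of $\mathcal P=[-r,r]^m$ whenever $|u|\le S$. Let $\mathcal Q=[-2r,2r]^m$. Let $\chi$ be a smooth function supported in the interior of $\mathcal Q$, with $0\le\chi\le1$ and $\chi=1$ on $\mathcal P$.

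\emph{a) An approximate representation.} With $\|p\|_1=\sum_i|p_i|$, put
\[
Q(p)=\frac1{|\mathcal Q|}\int_{\mathcal Q}\Big(\|p-c\|_1+\tfrac12e^{-\|p-c\|_1}\Big)dc .
\]
This function is convex, because $t+\frac12e^{-t}$ is convex and increasing for $t\ge0$. The two terms integrate to a sum and a product of functions of one variable. From these one sees that $Q$ has bounded second derivatives on $\R^m$ and is smooth inside $\mathcal Q$. Fix $\kappa>0$, with $1/\kappa$ an integer, so small that $F=H-\kappa Q$ satisfies $(2\Lambda)^{-1}I\le D_p^2F\le\Lambda I$.

Let $\eta$ and $\tau$ be small, with $\kappa/\tau$ an integer. Let $E_1$ be the set of points of $\tau\Z^m$ within distance $1$ of the bounded set $D_pF(Z\times\mathcal Q)$, and let
\[
P(z,p)=\max_{e\in E_1}\{p\cdot e-F^*(z,e)\}.
\]
The functions $F^*(\cdot,e)$ are bounded and Lipschitz. We have $P\le F$ everywhere, and $F-P\le C\tau^2$ on $Z\times\mathcal Q$ because $D^2F^*\le2\Lambda I$. Let $j_\eta$ be an even mollifier in $p$, supported in the ball of radius $\eta$, and set
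\[
R=\kappa^{-1}\big(F-P*j_\eta+\Lambda\eta^2\big).
\]
Since $P*j_\eta\le F*j_\eta\le F+\Lambda\eta^2/2$, we have
\begin{equation}\label{Rpos}
R\ge\Lambda\eta^2/(2\kappa)\qquad\text{on }Z\times\R^m .
\end{equation}
Write $F-P*j_\eta=(F-F*j_\eta)+(F-P)*j_\eta$. Choosing first $\eta$ and then $\tau$, we can make $\sup_z\|\chi R(z,\cdot)\|_{C^{3m+1}}$ as small as we wish. For fixed $\eta$ and $\tau$, all $p$-derivatives of $\chi R$ are bounded and Lipschitz in $z$.

\emph{b) Deconvolution of the remainder.} Put
\[
\vartheta(z,\cdot)=2^{-m}|\mathcal Q|\prod_{i=1}^m(1-\partial_{p_i}^2)\big(\chi R(z,\cdot)\big).
\]
Since $\frac12e^{-|t|}$ is a fundamental solution of $1-\partial_t^2$,
\begin{equation}\label{deconv}
\frac1{|\mathcal Q|}\int_{\mathcal Q}\vartheta(z,c)\,e^{-\|p-c\|_1}\,dc=\chi(p)R(z,p)\qquad\text{for all }p\in\R^m .
\end{equation}
Expand $\vartheta(z,c)=\sum_{k\ge1}\vartheta_k(z)\varphi_k(c)$ in a real Fourier series on $\mathcal Q$, with $|\varphi_k|\le1$ and the frequencies in order of size. Both $\|\vartheta_k\|_\infty$ and $\Lip\vartheta_k$ decay faster than any power of $k$. By a), we can fix $\eta$ and $\tau$ so that $\sum_k\|\vartheta_k\|_\infty\le1/8$. Let
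\[
\pi_k=4\|\vartheta_k\|_\infty+\pi_*\big(\Lip\vartheta_k+2^{-k}\big),
\]
where $\pi_*>0$ is determined by $\sum_k\pi_k=1$.

Draw $k$ with law $(\pi_k)$ and, independently, $c$ uniformly in $\mathcal Q$. Then draw a sign $\varsigma=\pm1$ with probabilities $(1\pm\varphi_k(c))/2$, and set
\[
\theta(z)=\tfrac12+\varsigma\,\vartheta_k(z)/\pi_k\in[\tfrac14,\tfrac34].
\]
The function $\theta$ depends only on $(k,\varsigma)$ and is $1/\pi_*$-Lipschitz. Moreover $\mathbb E[\theta(z)\mid c]=\frac12+\vartheta(z,c)$.

\emph{c) An exact representation.} Fix $A\ge4rm+\log4$ such that $e^{-A}\le\Lambda\eta^2/(2\kappa)$. Let $\sigma$ be the minimum of $A$ and an independent standard exponential variable. For $t\ge0$ and $0<\theta\le1$, averaging over $\sigma$ gives
\[
\mathbb E_\sigma\max\{t,\sigma+\log\theta\}+e^{-A}=t+\max\{\theta e^{-t},e^{-A}\}.
\]
Together with \eqref{deconv}, this yields
\[
W(z,p):=\mathbb E\max\{\|p-c\|_1,\sigma+\log\theta(z)\}+e^{-A}=Q+\chi R+R_0 .
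\]
Here $0\le R_0\le e^{-A}$, and $R_0=0$ for $p\in\mathcal Q$ by the choice of $A$. Define
\[
\oH=P*j_\eta-\Lambda\eta^2+\kappa W=H-\kappa\big((1-\chi)R-R_0\big).
\]
Then $\oH=H$ for $p\in\mathcal P$. By \eqref{Rpos}, $\oH\le H$ everywhere.

Let $c'$ be an independent vector with density $j_\eta$. Up to an additive constant, $\oH$ is the expectation of
\[
\max_{e\in E_1}\{(p-c')\cdot e-F^*(z,e)\}+\kappa\max\Big\{\max_{e'\in\{-1,1\}^m}(p-c)\cdot e',\ \sigma+\log\theta(z)\Big\}.
\]
This has the form \eqref{mixture}. The index set is $I=E_1\times(\{-1,1\}^m\cup\{0\})$, the slopes are $e+\kappa e'\in\tau\Z^m$, and the pairs $(k,\varsigma)$ are renumbered as $k$.

Finally, let $|u|\le S$. The affine function $p\cdot u-\ell(z,u)$ is tangent to $H(z,\cdot)$ at an interior point of $\mathcal P$. So it is tangent to the convex function $\oH(z,\cdot)$ there, and lies below it. Hence $H^S\le\oH$.
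\end{proof}

It remains to sample \eqref{mixture}. We use the Beck--Fiala theorem \cite{BF}. \emph{If each element of a finite set belongs to at most $t$ members of a family of subsets, then the elements can be given signs $\pm1$ whose sum on each member has modulus at most $2t$.} Repeated halving by means of this theorem is a standard way to sample non-uniform measures, see \cite{ABN}.

\begin{prp}\label{reg}
Let $\ell$ be in class R, let $S>0$, and let $E=\{e_i:i\in I\}$ be given by Proposition \ref{mix}. For every $N$ there are costs $\ell_n$ on $E$ which, for every $\epsilon>0$, are $D$-balanced at level $S$ with $D=C_\epsilon N^\epsilon$.
\end{prp}

\begin{proof}
Let $\Phi(q)=\max_iq_i$ on $\R^I$, and let $q^k(z,p)=(p\cdot e_i-\beta_i^k(z))_{i\in I}$. The maps $q^k$ are uniformly Lipschitz. For all values of $(k,\alpha)$,
\begin{equation}\label{bdd}
\big|\Phi(q^k(z,p)-\alpha)-\max_ip\cdot e_i\big|\le C_2 .
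\end{equation}

\emph{a) Reduction to a finite list.} Let $k_h\ge1$ be the least integer with $\mathbb P(k>k_h)\le h$. Then $k_h\le C_\epsilon N^{\epsilon/2}$. Replace $k$ by $\min\{k,k_h\}$, and round $\alpha$ to $h\Z^I$. The new law has at most $N^C$ atoms. Round their probabilities to multiples of $2^{-n_*}$, with an error at most $h$ in total variation, where $N\le2^{n_*}\le N^C$. We obtain a list $\mathcal L$ of $2^{n_*}$ pairs $(k,\alpha)$. By \eqref{bdd}, the mean $\widetilde H$ of $\Phi(q^k-\alpha)$ over $\mathcal L$ satisfies $|\widetilde H-\oH|\le Ch$.

\emph{b) Ordering the list.} Call \emph{box} a set of pairs defined by fixing $k$ and restricting each of the numbers $\alpha_i$ and $\alpha_i-\alpha_j$ to an interval. These numbers take $O(N)$ values in $h\Z$. Call a box \emph{dyadic} if all its intervals are dyadic blocks of these values. For some $t\le(C\log N)^{|I|+|I|^2}$, each element of $\mathcal L$ lies in at most $t$ dyadic boxes, and on $\mathcal L$ each box is a disjoint union of at most $t$ dyadic boxes.

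Any sublist of even size can be split into equal halves whose counts in each dyadic box differ by at most $8t$. Indeed, group its elements into ordered couples. For each dyadic box, consider the set of couples whose first element is in the box, and the set of those whose second element is. A couple lies in at most $2t$ of these sets. Apply the Beck--Fiala theorem to the couples, and let the sign of a couple decide which of its elements goes into the first half.

Split $\mathcal L$ recursively in this way, always listing the first half before the second. This gives an ordering $(k_n,\alpha^n)$. For a sublist, consider its count in a dyadic box, minus its size times the frequency of that box in $\mathcal L$. This difference is $0$ for $\mathcal L$. At each split it is halved and then changed by at most $4t$, so it never exceeds $8t$ in modulus. An initial segment is a disjoint union of at most $n_*+1$ of the sublists.

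Let $\mu_n$ be the counting measure of the first $n$ elements, minus $n$ times the uniform probability on $\mathcal L$. We have shown that
\begin{equation}\label{disc}
|\mu_n(\Pi)|\le\Delta:=8t^2(n_*+1)\le(C\log N)^C\qquad\text{for every box }\Pi .
\end{equation}

\emph{c) The costs.} Define
\[
\ell_n(z,e)=\min\{\alpha^n_i+\beta_i^{k_n}(z):e_i=e\},\qquad G_n=\int\Phi(q^k-\alpha)\,d\mu_n(k,\alpha).
\]
Then $H_n=\Phi(q^{k_n}-\alpha^n)$ and $G_{n+1}-G_n=H_n-\widetilde H$. This gives (iii).

For fixed $k$, consider the piecewise linear function $q\mapsto\int\Phi(q-\alpha)\,\mu_n(k,d\alpha)$. For almost every $q$, its derivative in $q_i$ is the $\mu_n$-measure of the box
\[
\{k\}\times\{\alpha:\ \alpha_i-\alpha_j<q_i-q_j\text{ for all }j\ne i\}.
\]
By \eqref{disc}, $\Lip G_n\le Ck_h\Delta$. Next, $\mu_n$ has total mass zero, so \eqref{bdd} gives
\[
G_n=-\int_{-C_2}^{C_2}\mu_n\big\{(k,\alpha):\ \Phi(q^k-\alpha)\le\max_ip\cdot e_i+s\big\}\,ds ,
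\]
after enlarging $C_2$ to allow for the rounding of $\alpha$. The set in braces is a disjoint union of at most $k_h$ boxes. Hence $|G_n|\le Ck_h\Delta\le C_\epsilon N^\epsilon$, and (ii) holds.
\end{proof}

\section{Error estimates for the tree structure}

We can now prove the main theorem.

\begin{teo}\label{main}
Assume A1 and A2, and consider one of the following cases.
\begin{enumerate}
\item[(a)] The cost is in class S, the algorithm uses \eqref{sepcost} with any $\Delta u=2/L$, and
\[
\delta=h+h\,\Delta u\log(1/h).
\]
\item[(b)] The cost is in class R. The algorithm uses the finite set $E$, independent of $h$, and the costs of Proposition \ref{reg}, with $S$ given by Corollary \ref{bounded}. For any fixed $\epsilon\in(0,1)$,
\[
\delta=h^{1-\epsilon}.
\]
\end{enumerate}
There are constants $C,C'$ such that, for $h$ small enough, the algorithm \eqref{tsa} with $K=\cO$ satisfies
\[
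|V_h(x)-v(x)|\le C\delta\qquad\text{whenever }\rho(x)\ge C'\delta .
\]
If the branches are cut on $K=\{\rho\ge-C'\delta\}$ instead, the estimate holds for all $x\in\cO$. The constants do not depend on $\Delta u$ or $d$, and they depend on $\Omega$ only through $\gamma$.
\end{teo}

\begin{proof}
By Propositions \ref{sep} and \ref{reg}, the inequalities \eqref{sand} hold with the present $\delta$ and with some constant, which we call $C'$. For both choices of $K$ we have $K^{+C'\delta}\subset\{\rho\ge-2C'\delta\}$. Proposition \ref{nft} with $\lambda=0$ gives $v(x)\le v(x;K^{+C'\delta},C_0)+C\delta$. Hence $v(x)\le V_h(x)+C\delta$.

For the opposite inequality, recall that $v(x)=v(x;\cO,S)$. If $K=\{\rho\ge-C'\delta\}$, then $K^{-C'\delta}\supset\cO$ and we are done. If $K=\cO$, then $K^{-C'\delta}\supset\{\rho\ge C'\delta\}$. In this case Proposition \ref{nft} with $\lambda=\eta=C'\delta$ shows that $v(x;K^{-C'\delta},S)\le v(x)+C\delta$.
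\end{proof}

Some provision near $\partial\Omega$ is needed, because at a sharp corner all the finitely many directions may leave $\cO$.

\begin{rmk}
Condition A2 fails for constraints on the position of a second order system. Theorem \ref{sandwich} still applies to such problems. In class S, let $K=K_c=\{\varphi\le c\}$ with $\varphi$ Lipschitz, and fix $x$. The function $c\mapsto v(x;K_c,\infty)$ is monotone, so it is differentiable at almost every $c$ where it is finite. At every such level, \eqref{sand} gives an error $O(h+h\,\Delta u\log(1/h))$ with no controllability assumption. The constant then depends on $x$ and $c$.
\end{rmk}

\section{Test problems and sharpness}

\subsection{Test 1: Sliding along the constraint}

Let $d=m=T=1$ and $U=[-1,1]$. For $\theta\in\Theta=[-\frac14,\frac14]$, $\sigma=\pm1$ and $j\in\{0,1\}$ consider
\begin{equation}\label{test}
\begin{gathered}
\dot y=u-\theta-\sigma(\tfrac12-s)_+,\qquad y(0)=\sigma/8,\\
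J=\int_0^1\Big[\tfrac12u^2+j\sigma(s-\tfrac12)_+\,y\Big]ds-\theta y(1).
\end{gathered}
\end{equation}
We take $\Omega=(-3,3)$ if $j=0$, and $\Omega=\{0<\sigma y<3\}$ if $j=1$. After truncating the running cost for $|y|>3$, these problems satisfy A1, S and A2 with uniform constants. We have
\[
J=\frac{\theta^2}2+\int_0^1\Big[\tfrac12(u-\theta)^2+j(s-\tfrac12)_+\,\sigma y\Big]ds .
\]
So $u\equiv\theta$ is optimal and $v=\theta^2/2$. For $j=1$ the optimal trajectory stays on $\partial\Omega$ for $s\ge\frac12$.

We allow any sets of controls $E_n\subset[-1,1]$, which may change at every step, and any costs $c_n:E_n\to\R$ in place of $\frac12u^2$. They may depend on $N$, but not on the state or on $(\theta,\sigma,j)$. Let $V^{\sigma,j}(\theta)$ be the value of the resulting tree, with $K=\cO$ and no merging. The scheme \eqref{sepcost} is of this kind.

\begin{teo}\label{lower}
There are absolute constants $c>0$ and $N_0$ such that, if $N\ge N_0$ and $|E_n|\le M\le N^{1/10}$ for all $n$, then
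\[
\sup_{\theta,\sigma,j}\big|V^{\sigma,j}(\theta)-\theta^2/2\big|\ \ge\ c\,\frac{h\log(1/h)}M .
\]
\end{teo}

\begin{proof}
Suppose that the left hand side equals $Dh<\infty$. For $\theta\in\R$ let $e_n(\theta)$ be the largest maximizer of $\theta e-c_n(e)$ on $E_n$. This is a nondecreasing step function with at most $M-1$ jumps. Set
\[
X_n(\theta)=\sum_{i<n}(e_i(\theta)-\theta).
\]
We estimate the oscillation $\osc_IX=\max_{n\in I}X_n-\min_{n\in I}X_n$ on intervals of indices $I$, from below and from above.

\emph{a) Lower bound.} We claim that, if $|I|=3^k$,
\begin{equation}\label{schmidt}
\int_\Theta\osc_IX\,d\theta\ge\frac k{96M}.
\end{equation}
The argument is that of Schmidt \cite{Sch}; his theorem is put to a similar use for digital rays in \cite{CKNT}. Let $I'$ and $I''$ be the first and last thirds of $I$, and let $Y=\max_{I''}X-\max_{I'}X$. Then
\[
\osc_IX\ge\tfrac12(\osc_{I'}X+\osc_{I''}X)+\tfrac12|Y| .
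\]
The function $Y$ involves only the $e_i$ with $i\in I$. So $\Theta$ splits into at most $M|I|$ intervals, on each of which $Y$ is Lipschitz with $Y'\le-|I|/3$. On such an interval, of length $\lambda$, we have $\int|Y|\ge|I|\lambda^2/12$. The lengths add up to $\frac12$, so the Cauchy--Schwarz inequality gives $\int_\Theta|Y|\ge1/(48M)$. Now \eqref{schmidt} follows by induction on $k$.

\emph{b) Upper bound.} Fix $\theta\in\Theta$ and let
\[
\Gamma_n(e)=[\theta e_n(\theta)-c_n(e_n(\theta))]-[\theta e-c_n(e)]\ge0 .
\]
For $j=0$ no branch is cut. Hence a path $(y_n,e_n)$ of the tree has cost
\[
V^{\sigma,0}(\theta)+h\sum_{n<N}\big[\Gamma_n(e_n)+j(t_n-\tfrac12)_+\,\sigma y_n\big].
\]
Let $(y_n^\sigma,e_n^\sigma)$ be an optimal path for $j=1$, and put $w_n^\sigma=y_n^\sigma/h$. The constraint gives $\sigma w_n^\sigma\ge0$. Since $V^{\sigma,1}-V^{\sigma,0}\le2Dh$, we get
\begin{equation}\label{gaps}
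\sum_{n<N}\Gamma_n(e_n^\sigma)\le2D,\qquad\sum_{3N/4\le n<N}\sigma w_n^\sigma\le8DN .
\end{equation}

If $e_n(\cdot)$ has no jump within distance $N^{-1/2}$ of $\theta$, then $e_n(\theta)$ is also a maximizer at $\theta\pm N^{-1/2}$. This implies $\Gamma_n(e)\ge N^{-1/2}|e-e_n(\theta)|$. Let $\nu(\theta)$ be the number of the remaining indices $n$, so that $\int_\Theta\nu\le2M\sqrt N$. By \eqref{gaps},
\begin{equation}\label{dev}
\sum_{n<N}|e_n^\sigma-e_n(\theta)|\le2D\sqrt N+2\nu(\theta).
\end{equation}

Let $I\subset[3N/4,N)$ be an interval, and let $\Delta_I^\sigma=\sum_{n\in I}|e_n^\sigma-e_n(\theta)|$. On $I$ we have $w_{n+1}^\sigma-w_n^\sigma=e_n^\sigma-\theta$. So for $n,n'\in I$
\[
\sigma(X_{n'}-X_n)\le\sigma(w_{n'}^\sigma-w_n^\sigma)+\Delta_I^\sigma\le\sigma w_{n'}^\sigma+\Delta_I^\sigma .
\]
Average over $n'$ and maximize over $n$. For $\sigma=1$ this bounds the mean of $X$ minus its minimum. For $\sigma=-1$ it bounds the maximum minus the mean. Therefore
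\begin{equation}\label{oscup}
\osc_IX\le\sum_{\sigma=\pm1}\Big(\frac1{|I|}\sum_{n\in I}\sigma w_n^\sigma+\Delta_I^\sigma\Big).
\end{equation}

\emph{c) Conclusion.} Let $W=3^k$ be the largest power of $3$ not exceeding $N^{1/4}$. For $N$ large, $[3N/4,N)$ contains at least $N/(8W)$ disjoint intervals of length $W$. Sum \eqref{oscup} over them, use \eqref{gaps} and \eqref{dev}, and integrate over $\Theta$. By \eqref{schmidt},
\[
\frac N{8W}\cdot\frac k{96M}\le\frac{8DN}W+2D\sqrt N+8M\sqrt N .
\]
Thus $k/(768M)\le10D+8MN^{-1/4}$. Since $M^2\le N^{1/5}$, the last term is at most half of the left hand side for $N$ large. Hence $D\ge c(\log N)/M$.
\end{proof}

For $2\le M\le\log(1/h)$, Theorems \ref{main}(a) and \ref{lower} match. On the family \eqref{test}, the best worst case error of such a scheme with $M$ controls per step has the exact order $h\log(1/h)/M$.

\begin{rmk}\label{truecost}
With the true costs $c_n(e)=e^2/2$ we have
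\[
V^{\sigma,0}(\theta)-\frac{\theta^2}2=\frac h2\sum_n\dist(\theta,E_n)^2+O(h).
\]
The mean of the first term on the right over $\theta\in\Theta$ is at least $cM^{-2}$. So first order requires $M\ge ch^{-1/2}$, however the sets $E_n$ are chosen.
\end{rmk}

\subsection{Test 2: Fully actuated dynamics}

Let $m=d$ and $\dot y=u$. In class R this covers every system \eqref{dyn} for which $B$ has a bounded inverse, since taking $a+Bu$ as the new control preserves the class. Constants may now depend on $d$.

\begin{teo}\label{size}
Let $\dot y=u$, let $\Omega\subset\R^d$ be a bounded Lipschitz domain, let $g$ be Lipschitz and let $x\in\Omega$. Merge only the nodes that coincide.
\begin{enumerate}
\item[(a)] For small $\varepsilon$, the algorithm \eqref{tsa} computes $v(x)$ within $\varepsilon$ on a tree with
\[
O\big((\varepsilon^{-1}\log(1/\varepsilon))^{d+1}\big)\text{ branches in class S},
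\]
and with $O(\varepsilon^{-d-1-\epsilon})$ branches in class R, for every $\epsilon>0$.
\item[(b)] In either class there are $\Omega$, $x$ and $g$ with the following property. Every deterministic algorithm which computes $v(x)$ within $\varepsilon$ for all the costs $\frac12|u|^2+\ell^\circ(y,s)$ with $|\ell^\circ|\le1$ and $\Lip\ell^\circ\le1$, using point values of $\ell^\circ$, needs at least $c\,\varepsilon^{-d-1}$ of them in the worst case.
\end{enumerate}
\end{teo}

\begin{proof}
(a) In class S take $\Delta u=2$ and $\tau=1$. In both classes $E$ is a fixed finite subset of $\tau\Z^d$. So each level of the tree lies in $(x+h\tau\Z^d)\cap\cO$, and there are $O(h^{-d-1})$ branches. The claim follows from Theorem \ref{main}.

(b) Let $T=1$, $x=0$, $\Omega=(-2,2)^d$ and $g=-\frac12|y|^2$ on $\cO$. For $\ell^\circ=0$ we have $v(0)=0$, and every constant control in $[-1,1]^d$ is optimal. Let $Y$ be the set of points at which the algorithm evaluates this $\ell^\circ$. It gives the same answer for
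\[
\tilde\ell^\circ=-\min\{9\varepsilon,\dist(\cdot,Y)\}.
\]
Choose $u$ uniformly in $[-1,1]^d$ and $s$ uniformly in $[\frac12,1]$. The point $(su,s)$ has density at most $2$. If $|Y|\le c\,\varepsilon^{-d-1}$ with $c$ small, this point is at distance at least $9\varepsilon$ from $Y$ with probability at least $\frac12$. Then some constant control has cost at most $-9\varepsilon/4$ for $\tilde\ell^\circ$. The two values differ by more than $2\varepsilon$, so one of the two answers is wrong.
\end{proof}

In class S the costs \eqref{sepcost} are explicit, so (a) also bounds the number of arithmetic operations and function evaluations. In class R it bounds the work of the recursion \eqref{tsa} once the costs $\ell_n$ are available. We have not estimated the work needed to prepare them.

\section{Conclusions}

For control-affine problems with state constraints, and for the two classes of convex costs considered here, the set of controls of a tree structure algorithm does not have to be refined. A fixed finite set gives nearly first order accuracy if the costs of the branches are balanced in time. The method uses no interpolation, and it handles the constraint only by cutting branches. For $\dot y=u$ it works on a lattice whose size has the optimal exponent.

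Some questions remain open. We do not know whether the factor $h^{-\epsilon}$ in class R can be replaced by a power of $\log(1/h)$. Theorem \ref{lower} does not exclude a better rate for costs tailored to one given constraint. Finally, our results do not cover infinite horizon problems, dynamics that are nonlinear in the control, or bounded control sets outside class S, such as a disc.

\end{document}
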